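# PRIVATE SELECTION OF THE EXACT DENSEST SUBMATRIX: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a differentially private mechanism, with no limit on running time, can output the exact densest $k\times k$ block of an $n\times n$ Gaussian matrix. For every $k=n^{o(1)}$ we find the critical privacy budget, including its leading constant.

Under entry-level privacy with fixed $\varepsilon$, let $\rho=\varepsilon^2k/(\log n\cdot\log(k\log n))$. The best success probability tends to zero if and only if $\limsup\rho\le32$, and to one if and only if $\rho\to\infty$. The same holds under $(\varepsilon,\delta)$-privacy for any $\delta=o(1)$. Recent work used the condition $\rho\to\infty$ to obtain a constant-factor approximation. We show that it is precisely the condition for privacy to cost nothing at all.

When $k\gg\log n$ and $\limsup\rho<32$, the optimal relative loss under pure privacy is $\exp(-(1+o(1))\varepsilon^2k/(32\log n))$. Under row-level privacy, exact recovery has a zero–one transition at $\varepsilon=2\log n$.

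## 1 INTRODUCTION

Let $G$ be an $n\times n$ matrix of independent standard Gaussians, and let $B^*$ be its $k\times k$ block of largest sum. The average of $B^*$ is asymptotic to $\eta_{\rm OPT}=2\sqrt{\log n/k}$ (Bhamidi et al., 2017). A greedy algorithm reaches a $\frac{2\sqrt2}{3}$ fraction of this value (Gamarnik & Li, 2018).

Anonymous (2027) introduced the private version of the problem. When a record is one entry, their efficient mechanism matches the greedy constant provided that
$$k\gg\log n\cdot\log(k\log n)/\varepsilon^2. \tag{1}$$
Their exhaustive mechanism reaches $(1-o(1))\eta_{\rm OPT}$ when $k\gg(\log n)^2/\varepsilon^2$. Their impossibility result is informative only for $k=O(\log n/\varepsilon^2)$, so it puts no limit on how far either guarantee can be improved.

The strongest conceivable improvement is to output $B^*$ itself. This may look out of reach under pure privacy. The usual guarantee for private selection among $\binom nk^2$ candidates needs a margin of order $k\log n/\varepsilon$, whereas $B^*$ beats the runner-up by only about $\sqrt{k/\log n}$.

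Our first contribution is the sharp threshold for this task. We identify an explicit budget $\varepsilon_c(n,k)$. If $\varepsilon$ is smaller by a constant factor, every mechanism fails with high probability. If it is larger by a constant factor, a pure mechanism succeeds with probability bounded away from zero. At fixed $\varepsilon$, success with high probability is possible exactly when (1) holds. The factor $\log(k\log n)$ enters the earlier analysis as a price of clipping, and we show that no mechanism can avoid it for exact recovery, even with $\delta=o(1)$.

Our second contribution is the price of pure privacy below the threshold. At fixed $\varepsilon$ and $k\gg\log n$, the relative loss is exponentially small in $\varepsilon^2k/\log n$. Our upper and lower bounds have the same exponent.

Our third contribution concerns records that are whole rows. Anonymous (2027) rule out a $1-o(1)$ fraction of the optimum at budgets a constant factor below $2\log n$, and attain the fraction $1/\sqrt2$ at $\varepsilon\gg\log n$. We show that any constant factor above $2\log n$ suffices to output $B^*$.

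**Table 1:** Guarantees without a limit on running time. In the entry-level rows $\varepsilon$ is fixed and $\rho=\varepsilon^2k/(\log n\cdot\log(k\log n))$.

| | Anonymous (2027) | this work |
|---|---|---|
| entry-level, value $(1-o(1))\eta_{\rm OPT}$ | if $k\gg(\log n)^2$ | if $k\gg\log n$ (Sec. 4.3) |
| entry-level, $B^*$ with probability $\Omega(1)$ | not treated | iff $\liminf\rho>32$ (Cor. 4.2) |
| entry-level, $B^*$ with probability $1-o(1)$ | not treated | iff $\rho\to\infty$ (Cor. 4.2) |
| row-level | fraction $1/\sqrt2$ if $\varepsilon\gg\log n$ | $B^*$ itself, with threshold $2\log n$ (Thm. 5.1) |

All privacy guarantees below are worst-case, and all utility statements are asymptotic and for Gaussian input. Our mechanisms enumerate all blocks, so they run in polynomial time only for bounded $k$. For growing $k$, no efficient way to find $B^*$ is known even without privacy.

### 1.1 Further related work

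Releasing an exact maximizer when its margin is large goes back to propose-test-release and related methods (Dwork & Lei, 2009; Thakurta & Smith, 2013; Chaudhuri et al., 2014), which rely on $\delta>0$. Private exact recovery has also been studied in planted models (Chen et al., 2023), where a signal creates the margin.

Our selection tools are the exponential mechanism (McSherry & Talwar, 2007) and noisy max with exponential noise, which is the same as permute-and-flip (McKenna & Sheldon, 2020; Ding et al., 2021). Their concentration on a few top candidates is the freezing phenomenon of the random energy model (Derrida, 1981).

Clipping a likelihood ratio is due to Huber (1965), and Canonne et al. (2019) combine it with Hellinger distance to characterize private testing. Our impossibility proof uses a coupling, as in Acharya et al. (2018), and the second-moment calculation for sparse Gaussian mixtures (Ingster, 1997; Donoho & Jin, 2004). The lower bound on the loss starts from the one-entry ratio constraint used by Anonymous (2027).

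### 1.2 Outline

Section 2 defines the critical budget. Section 3 gives the mechanism, Section 4 the matching impossibility result and the loss below the threshold, and Section 5 the row-level threshold. Full proofs are in the appendices.

## 2 PROBLEM FORMULATION

### 2.1 The densest block

Throughout, $k=n^{o(1)}$ and $n\to\infty$. We write "whp" for probability $1-o(1)$, and $c,C$ for positive absolute constants. The standard Gaussian law is $\gamma$, with density $\phi$ and upper tail $\bar\Phi$.

A *block* is a set $B=I\times J$ with $|I|=|J|=k$, and $S_B$ is the sum of $G$ over it. Put
$$L=\log n,\qquad m=k^2,\qquad N=\binom nk^2 .$$
Define $a$ by $N\bar\Phi(a)=1$, and let $\eta=a/k=(1+o(1))\eta_{\rm OPT}$. The *score* of a block is
$$x_B=\eta S_B-a^2 .$$
The block $B^*$ has the largest score $x^*$, with ties broken in a fixed order. The *centered entries* of a block are its entries minus their average.

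**Lemma 2.1** (Top of the landscape, proved in Appendix A)**.**

(a) *The scores converge to a Poisson process of intensity $e^{-x}dx$, jointly with their largest values. In particular $x^*=O_P(1)$.*

(b) *For fixed $K$, whp no two blocks with scores at least $-K$ share an entry.*

(c) *Any property that the centered entries of a fixed block have whp is also a property of the centered entries of $B^*$ whp.*

Bhamidi et al. (2017) prove the Gumbel limit of $x^*$ for $k\le c\log n/\log\log n$. We need larger $k$, so we include a proof.

### 2.2 Differential privacy and the critical budget

A mechanism $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if
$$\Pr[\mathcal A(G)\in E]\le e^\varepsilon\Pr[\mathcal A(G')\in E]+\delta$$
for every event $E$ and all real matrices $G,G'$ that differ in one entry. It is *$(\varepsilon,\delta)$-row-DP* if this holds whenever they differ in one row. We omit $\delta$ when it is zero.

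Let $P(\varepsilon,\delta)$ be the supremum of $\Pr[\mathcal A(G)=B^*]$ over $(\varepsilon,\delta)$-DP mechanisms, for Gaussian $G$.

**Definition 2.2** (Critical budget)**.**
$$\theta=\sqrt{2\log(k\log n)},\qquad \varepsilon_c=2\eta\theta+\tfrac12(\eta-\theta)_+^2 .$$

For $k\ge\log n$ this gives $\varepsilon_c\sim\sqrt{32\log n\cdot\log(k\log n)/k}$. For $k\ll\log n/\log\log n$ it gives $\varepsilon_c\sim2\log n/k$.

**Lemma 2.3** (Monotone selection, standard, proved in Appendix A)**.** *Suppose that changing one entry moves all the numbers $u_B$ in the same direction, each by at most $\Delta$. Then the following are $\mu\Delta$-DP:*

- *sampling $B$ with probability proportional to $e^{\mu u_B}$;*
- *maximizing $u_B+E_B$, where the $E_B$ are independent exponential variables of rate $\mu$.*

## 3 THE RECENTERED NOISY-MAX MECHANISM

### 3.1 The mechanism

The entries of a top block look like samples from $N(\eta,1)$, so we clip around $\eta$ rather than around zero. Let
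$$\theta_-=\theta+\frac{(\eta-\theta)_+^2}{2\eta},\qquad\text{so that}\qquad\eta(\theta+\theta_-)=\varepsilon_c .$$

**Algorithm 1** ($\mathcal M_\mu$, with parameter $\mu>1$).

1. Clip every entry to $[\eta-\theta_-,\ \eta+\theta]$.
2. Compute the score $\tilde x_B$ of every block in the clipped matrix.
3. Add independent exponential noise of rate $\mu$ to these scores, and output the maximizer.

Changing one entry moves all clipped scores in the same direction by at most $\varepsilon_c$. Hence $\mathcal M_\mu$ is $\mu\varepsilon_c$-DP.

### 3.2 Main guarantee

**Theorem 3.1** (Recovery above the threshold, proved in Appendix B)**.** *Suppose $\varepsilon/\varepsilon_c\to\lambda\in(1,\infty]$. Then*
$$\liminf P(\varepsilon,0)\ \ge\ (\lambda-1)\log\frac{\lambda}{\lambda-1},$$
*where the right side is read as $1$ when $\lambda=\infty$. If moreover $\varepsilon_c\to\infty$, then $P(\varepsilon,0)\to1$.*

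When $\varepsilon_c$ is bounded, the theorem is attained by $\mathcal M_\mu$ as $\mu\uparrow\lambda$. When $\varepsilon_c\to\infty$ we use an exponential mechanism on the same clipped scores, and spend a vanishing share of the budget on a bonus for $B^*$.

### 3.3 Why a small margin suffices

Informally, there are about $e^t$ blocks at distance $t$ below the top, and each overtakes $B^*$ with probability about $e^{-\mu t}$. For $\mu>1$ these contributions are summable, so the total number of blocks is irrelevant.

The clipping level is set by a variance calculation. For small $\eta$, clipping at distance $b$ from $\eta$ perturbs a top score by noise of variance about $a^2e^{-b^2/2}$, up to powers of $b$. Since $a^2\sim4k\log n$, the top blocks keep their order once $b$ reaches $\theta$.

## 4 IMPOSSIBILITY AND THE SUBCRITICAL REGIME

### 4.1 The upper bound on the success probability

**Theorem 4.1** (Every private mechanism, proved in Appendix C)**.** *Suppose $\varepsilon/\varepsilon_c\to\lambda<\infty$ and $\delta=o(\min\{1,\varepsilon_c\})$.*

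(a) *If $\lambda<1$, then $P(\varepsilon,\delta)\to0$.*

(b) *Suppose $\varepsilon_c\to\varepsilon_\infty<\infty$. If $\lambda=1$, then $P(\varepsilon,\delta)\to0$. If $\lambda>1$, then*
$$\limsup P(\varepsilon,\delta)\ \le\ 1-e^{-(\lambda-1)\varepsilon_\infty}\,\frac{(\lambda-1)^{\lambda-1}}{\lambda^\lambda}.$$

The idea for bounded $\varepsilon_c$ is that a top block has room for a few entries near $\eta+\theta$ or $\eta-\theta$ without looking unusual. Moving $h$ entries from the first location to the second lowers the score by $h\varepsilon_c$ and leaves no other statistical trace. Privacy allows the probability of selecting the block to fall by a factor of only $e^{h\varepsilon}$, while blocks at the lower score are $e^{h\varepsilon_c}$ times as numerous. When $\varepsilon<\varepsilon_c$, they absorb almost all the probability.

The bounds of Theorems 3.1 and 4.1(b) are both $(1+o(1))(\lambda-1)\log\frac1{\lambda-1}$ as $\lambda\downarrow1$. For $\varepsilon_\infty=0$ they are about $0.69$ and $0.75$ at $\lambda=2$, and about $0.89$ and $0.92$ at $\lambda=5$.

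### 4.2 The phase diagram

**Corollary 4.2** (Fixed budget)**.** *Fix $\varepsilon>0$, let $0\le\delta=o(1)$, and put $\rho=\varepsilon^2k/(\log n\cdot\log(k\log n))$. Then*

- *$P(\varepsilon,\delta)\to0$ if and only if $\limsup\rho\le32$;*
- *$\liminf P(\varepsilon,\delta)>0$ if and only if $\liminf\rho>32$;*
- *$P(\varepsilon,\delta)\to1$ if and only if $\rho\to\infty$.*

*Proof.* We have $\rho\sim32(\varepsilon/2\eta\theta)^2$. Pass to a subsequence on which $\rho\to\rho_0\in[0,\infty]$. If $\rho_0=0$, then $\varepsilon_c\to\infty$ and $\lambda=0$. Otherwise $\eta\to0$, so $\varepsilon_c=2\eta\theta$ and $\lambda=\sqrt{\rho_0/32}$. For finite $\rho_0$, the budget $\varepsilon_c$ is bounded away from zero, so the condition on $\delta$ holds. Now apply Theorems 3.1 and 4.1. □

Exact recovery therefore first becomes possible at $k\sim64\log n\log\log n/\varepsilon^2$.

### 4.3 The price of privacy below the threshold

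The *relative loss* of an output $B$ is $1-S_B/S_{B^*}$.

**Theorem 4.3** (Optimal loss, proved in Appendix D)**.** *Suppose $\varepsilon=O(1)$, $b:=\varepsilon/(2\eta)\to\infty$ and $\limsup\varepsilon/\varepsilon_c<1$. Every $\varepsilon$-DP mechanism has relative loss at least $c\,b^{-3}e^{-b^2/2}$ whp. Some $\varepsilon$-DP mechanism has relative loss at most $C\,b^{-1}e^{-b^2/2}$ whp. Both quantities equal*
$$\exp\Big(-(1+o(1))\frac{\varepsilon^2k}{32\log n}\Big).$$

Running this mechanism at budget $\min\{\varepsilon,\varepsilon_c/2\}$ gives $(1-o(1))\eta_{\rm OPT}$ for every fixed $\varepsilon$ and every $k\gg\log n$. So the factor $\log(k\log n)$ is needed to identify the best block, but not to approach its value.

## 5 ROW-LEVEL PRIVACY

**Theorem 5.1** (Row-level threshold, proved in Appendix E)**.** *Suppose $\varepsilon/\log n\to\alpha$. If $\alpha>2$, some $\varepsilon$-row-DP mechanism outputs $B^*$ whp. If $\alpha<2$, every $(\varepsilon,\delta)$-row-DP mechanism outputs $B^*$ with probability at most $\delta+o(1)$.*

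Changing a row can raise some scores and lower others, which would normally double the budget. The mechanism avoids this by ignoring each row with a small probability. Any two neighboring inputs can then be compared with the common run in which the changed row is ignored.

## 6 CONCLUSION

At a fixed entry-level budget, and with unlimited computation, condition (1) is necessary and sufficient for a private mechanism to return the non-private optimum whp. Strictly below the threshold, for $k\gg\log n$, pure privacy has an exponentially small but unavoidable cost.

Two gaps remain. For bounded $\varepsilon_c$ and $1<\lambda<\infty$ we bracket the optimal success probability but do not determine it. The two bounds of Theorem 4.3 differ by a factor of order $b^2$.

## A PRELIMINARY RESULTS

We take $n$ large, and pass to subsequences freely so that any given parameter converges in $[0,\infty]$.

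### A.1 Basic identities

Since $2k\log(n/k)\le\log N\le2kL$, the Mills ratio gives
$$(4-o(1))L\le\eta^2k\le4L,\qquad a^2=\eta^2m\sim4kL=4e^{\theta^2/2},\qquad Ne^{-a^2/2}\le3a. \tag{2}$$
In particular $a=n^{o(1)}$ and $\theta^2=o(L)$. Since $x_B\sim N(-a^2,a^2)$, its density $f$ satisfies, uniformly in $x$,
$$Nf(x)=(1+o(1))\,e^{-x-x^2/(2a^2)}. \tag{3}$$

Let $g(y)=e^{\eta y-\eta^2/2}$ be the density of $N(\eta,1)$ with respect to $\gamma$. Then
$$\prod_{e\in B}g(G_e)=e^{x_B+a^2/2}. \tag{4}$$

The centered entries of $B$ are independent of $x_B$. Given $x_B=x$, the entries of $B$ are distributed as
$$Y_e(x,Z)=\eta+\frac{x}{\eta m}+Z_e-\bar Z,\qquad Z\sim\gamma^m, \tag{5}$$
where $\bar Z$ is the average of the coordinates of $Z$.

### A.2 Proof of Lemma 2.1

*Regular blocks.* For a nonempty proper $s\times t$ sub-block of $B$, put $r=\min\{s+t,\,2k-s-t\}\ge1$. Call $B$ *regular* if, for every such sub-block, the centered entries of $B$ sum over it to at most $rL/(10\eta)$.

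This sum is a centered Gaussian of variance at most $\min\{st,m-st\}\le kr$. By (2) it exceeds its bound with probability at most $n^{-r/800}$. At most $2(2k)^r$ sub-blocks have a given $r$. So $B$ is regular whp, independently of $x_B$.

*Overlapping pairs.* Fix $K$, and condition on the entries of a regular block $B$ with $|x_B|\le K$. Let $B'\ne B$ share $s\ge1$ rows and $t\ge1$ columns with $B$. If $x_{B'}\ge-K$, the $m-st$ entries of $B'\setminus B$ sum to at least $\eta(m-st)-(2K+rL/10)/\eta$. The Chernoff bound with parameter $\eta$ bounds the probability of this by
$$\exp\big(-\eta^2(m-st)/2+2K+rL/10\big).$$
We sum over $B'$ in two cases.

- If $s+t\le k$, then $r=s+t$ and there are at most $N(k^2/n)^r$ choices of $B'$. Also $\eta^2st/2\le Lr^2/(2k)\le rL/2$. The total is at most $3ae^{2K}(k^2n^{-0.4})^r$.
- If $s+t>k$, then $r=2k-s-t<k$ and there are at most $(kn)^r$ choices. Also $m-st\ge kr-r^2/4\ge3kr/4$. The total is at most $e^{2K}(kn^{-0.4+o(1)})^r$.

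Summing over the at most $k^2$ pairs $(s,t)$ gives $o(1)$. By (3), the expected number of blocks with $|x_B|\le K$ is $O(1)$, and the expected number of irregular ones among them is $o(1)$. The expected number with $x_B>K$ is at most $(1+o(1))e^{-K}$. Letting $K$ grow proves (b).

*Poisson limit.* We use the following bound of Arratia et al. (1989). Suppose each indicator $X_i$ is independent of the family of indicators outside a neighborhood $\mathcal N_i\ni i$, and let $W=\sum_iX_i$. Then
$$\big|\Pr[W=0]-e^{-\mathbb EW}\big|\le\sum_i\sum_{j\in\mathcal N_i}\mathbb EX_i\,\mathbb EX_j+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\mathbb EX_iX_j .$$

Let $A$ be a finite union of bounded intervals. Let $X_B$ indicate that $B$ is regular and $x_B\in A$, and let $\mathcal N_B$ consist of the blocks that share an entry with $B$. Then $\mathbb EW\to\int_Ae^{-x}dx$. The first double sum is $O(k^2/n)$, and the second is $o(1)$ by the preceding step.

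Convergence of means and void probabilities on all such $A$ implies convergence to the Poisson process (Kallenberg's criterion; Leadbetter et al., 1983, Theorem A.1). The bound on the number of scores above $K$ gives convergence of the largest values. This proves (a).

*Transfer.* If a property of the centered entries fails for a fixed block with probability $o(1)$, it fails for $B^*$ with probability at most $\Pr[x^*<-K]+N\Pr[x_B\ge-K]\cdot o(1)$. Let $n\to\infty$ and then $K\to\infty$. This proves (c). □

### A.3 Proof of Lemma 2.3

In the first mechanism, the weight of $B$ and the normalizer move in the same direction, each by a factor of at most $e^{\mu\Delta}$.

In the second, condition on the noise of all blocks other than $B$. Then $B$ wins with probability $\min\{1,e^{-\mu T}\}$, where $T=\max_{B'\ne B}(u_{B'}+E_{B'})-u_B$. The two terms of $T$ move in the same direction, so $T$ changes by at most $\Delta$. □

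### A.4 The clipping error

Let $\xi_b(z)=\operatorname{sign}(z)(|z|-b)_+$ be the part of $z$ removed by clipping to $[-b,b]$.

**Lemma A.1.** *If $\eta\le1$, $b\ge4$, $|s|\le2$ and $Z\sim\gamma$, then $1\le\mathbb Ee^{s\eta\xi_b(Z)}\le1+64\eta^2\phi(b)/b^3$.*

*Proof.* By symmetry the expectation is $\mathbb E\cosh(s\eta\xi_b)$. This lies between $1$ and $1+2\eta^2\mathbb E[\xi_b^2e^{2|\xi_b|}]$. Finally,
$$\mathbb E[\xi_b^2e^{2|\xi_b|}]\le2\phi(b)\int_0^\infty t^2e^{-(b-2)t}dt=\frac{4\phi(b)}{(b-2)^3}.\qquad\square$$

## B PROOF OF THEOREM 3.1

### B.1 Counting clipped scores

**Lemma B.1.** *The clipped scores of Algorithm 1 satisfy the following.*

(a) *For every real $x$, the expected number of blocks with $\tilde x_B\in[x,x+1]$ is at most $C(1+\eta)e^{-x}$.*

(b) *If $\eta\le1$ and $K,\zeta>0$ are fixed, then whp every block with $\max\{x_B,\tilde x_B\}\ge-K$ has $|x_B-\tilde x_B|\le\zeta$.*

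(c) *Whp $\tilde x_{B^*}\ge x^*-1$.*

*Proof.* Write $\tilde y$ for the clipped value of $y$. Let $\omega=\int g(\tilde y)\,d\gamma(y)$, and let $Q$ have density $g(\tilde y)/\omega$ with respect to $\gamma$.

*The normalizer.* If $\eta\le1$, then $\theta_-=\theta$ and $\omega=\mathbb Ee^{-\eta\xi_\theta(Z)}$. Lemma A.1 gives $\omega^m\to1$, because $a^2\phi(\theta)/\theta^3\to0$.

If $\eta>1$, we use
$$\omega\le1+g(\eta-\theta_-)\,\bar\Phi(\theta_--\eta)\le1+e^{-\theta^2/2}.$$
For $\eta\le\theta$ the last step follows from $\bar\Phi(t)\le e^{-t^2/2}$. For $\eta>\theta$ it follows from $g(\eta-\theta_-)=e^{-\theta^2/2}$. Since $m\le a^2\le4e^{\theta^2/2}$, we get $\omega^m\le e^4$.

In both cases, (2) and (4) give, for any event $E$ on the entries of a block,
$$N\Pr\big[E,\ \tilde x_B\in[x,x+1]\big]\le Ca\,e^{-x}\,Q^m\big[E,\ \tilde x_B\in[x,x+1]\big]. \tag{6}$$

*Part (a).* On $[\eta-\theta,\eta+\theta]$, the law $Q$ has Lebesgue density at least $\phi(y-\eta)/2$. So under $Q$ the clipped value puts mass at most $3/4$ on any unit interval. The Kolmogorov–Rogozin inequality (Rogozin, 1961) says that a sum of $j$ independent variables with this property puts mass at most $C/\sqrt j$ on any unit interval.

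A unit interval of scores corresponds to an interval of sums of length $1/\eta$. It therefore has $Q^m$-probability at most $C(1+1/\eta)/k=C(1+\eta)/a$. Now apply (6).

*Part (b).* Here $k\to\infty$ and $x_B-\tilde x_B=\eta\sum_{e\in B}\xi_\theta(G_e-\eta)$. Split $B$ into two nearly equal halves, and let $D$ be the part of this sum that comes from one half.

For independent $N(\eta,1)$ entries, Lemma A.1 gives $\mathbb Ee^{sD}\to1$ for $|s|\le2$. Hence $D\to0$ in probability. The same holds for entries with law $Q$, by Cauchy–Schwarz, since the relative density $e^{-D}/\mathbb Ee^{-D}$ has bounded second moment.

If $|x_B-\tilde x_B|>\zeta$, one of the halves has $|D|>\zeta/2$. Condition on that half and apply Kolmogorov–Rogozin to the other. This gives, uniformly in $x$,
$$Q^m\big[|x_B-\tilde x_B|>\zeta,\ \tilde x_B\in[x,x+1]\big]=o(1/a).$$
Summing (6) over $x=-K,-K+1,\dots$ shows that the expected number of offending blocks with $\tilde x_B\ge-K$ is $o(1)$. The same argument, with $x_B$ and $N(\eta,1)$ in place of $\tilde x_B$ and $Q$, handles those with $x_B\ge-K$.

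*Part (c).* For $\eta\le1$ use (b). For $\eta>1$ we have $m\bar\Phi(\theta-1/\theta)=O(1/\theta)$. By Lemma 2.1, whp the centered entries of $B^*$ are at most $\theta-1/\theta$ and $x^*/(\eta m)\le1/\theta$. Then no entry of $B^*$ is clipped from above, so $\tilde x_{B^*}\ge x^*$. □

### B.2 Bounded critical budget

Suppose $\varepsilon_c$ is bounded, so that $\eta\to0$. Fix $\mu\in(1,\lambda)$. Then $\mathcal M_\mu$ is $\varepsilon$-DP. By Lemmas 2.1(a) and B.1(b), whp $B^*$ is the unique maximizer of the clipped score.

Given such a $G$, each other block has noisy score above $\tilde x_{B^*}$ independently, with probability $e^{-\mu(\tilde x_{B^*}-\tilde x_B)}$. Let $V$ count these blocks. By memorylessness, $B^*$ wins with probability $\mathbb E[1/(1+V)]$.

Lemma B.1(a) gives
$$\mathbb E\sum_{B:\,\tilde x_B<-K}e^{\mu\tilde x_B}=O_\mu\big(e^{-(\mu-1)K}\big).$$
So the probability that one of these blocks contributes to $V$ vanishes as $n\to\infty$ and then $K\to\infty$. The remaining clipped scores converge to the Poisson process, by Lemmas 2.1(a) and B.1(b).

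If the top point of that process is $x$, then $T=e^{-x}$ is a standard exponential variable. Given $T$, the limit of $V$ is Poisson with mean
$$\int_{-\infty}^xe^{-y}e^{-\mu(x-y)}dy=\frac T{\mu-1}.$$
A Poisson variable $V$ of mean $z$ has $\mathbb E[1/(1+V)]=(1-e^{-z})/z$. So the success probability tends to
$$\int_0^\infty e^{-T}\,\frac{1-e^{-T/(\mu-1)}}{T/(\mu-1)}\,dT=(\mu-1)\log\frac\mu{\mu-1}.$$
Let $\mu\uparrow\lambda$.

### B.3 Diverging critical budget

Suppose $\varepsilon_c\to\infty$. Fix $\mu\in(1,\lambda)$ and put $\Lambda=\sqrt{\varepsilon_c}$. Sample $B$ with weight
$$\exp\big(\mu\tilde x_B+\Lambda\,\mathbf 1[B=B^*]\big).$$
On every input, the bonus changes each output probability by a factor of at most $e^\Lambda$. So the mechanism is $(\mu\varepsilon_c+2\Lambda)$-DP, and hence $\varepsilon$-DP.

Since $\eta\le\varepsilon_c$, we have $\log(1+\eta)=o(\Lambda)$. By Lemma B.1(a), whp no clipped score exceeds $\Lambda/(3\mu)$. The expected sum of $e^{\mu\tilde x_B}$ over blocks below that level is $O_\mu((1+\eta)e^{\Lambda/3})$. So whp the blocks other than $B^*$ have total weight at most $e^{\Lambda/2}$.

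By Lemma B.1(c), the weight of $B^*$ is at least $e^{\Lambda-O_P(1)}$. It is therefore selected whp. □

## C PROOF OF THEOREM 4.1

Fix a sequence of $(\varepsilon,\delta)$-DP mechanisms $\mathcal A$, and let $p$ be their success probability.

### C.1 Bounded critical budget

Here $\eta\to0$ and $\varepsilon_c=2\eta\theta$. Let $G_{-B}$ denote the entries outside $B$, and put
$$\pi_B(x,G_{-B})=\Pr[\mathcal A(G)=B\mid x_B=x,\ G_{-B}].$$

**Lemma C.1** (Lowering a score by editing few entries)**.** *Let $h\ge1$ be an integer such that $d=h\varepsilon_c$ is bounded. Uniformly in $B$, $x$ and $G_{-B}$,*
$$\pi_B(x,G_{-B})\le e^{\varepsilon h}\,\pi_B(x-d,G_{-B})+o(1).$$

*Proof.* Choose a uniformly random set $H$ of $h$ entries of $B$. Let $Z^+$ have independent coordinates given $H$, uniform on $[\theta-1/\theta,\theta+1/\theta]$ inside $H$ and standard Gaussian outside. Put $Z^-=Z^+-2\theta\mathbf 1_H$, which has the law of $-Z^+$.

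Let $\chi$ be the second moment of the density of that uniform law with respect to $\gamma$. Then $\chi\le\theta/(2\phi(\theta+1/\theta))\le C\theta kL$. Let $H'$ be an independent copy of $H$. The density of $Z^+$ with respect to $\gamma^m$ has second moment
$$\mathbb E\chi^{|H\cap H'|}\le\sum_{j=0}^h\binom hj(\chi-1)^j\Big(\frac hm\Big)^j\le\exp\Big(\frac{h^2\chi}m\Big)=\exp\Big(\frac{d^2\chi}{4\theta^2a^2}\Big)=1+O(1/\theta).$$
So both $Z^+$ and $Z^-$ are within total variation distance $o(1)$ of $\gamma^m$.

Since $d=2\eta\theta h$, formula (5) gives the exact identity
$$Y(x-d,Z^-)=Y(x,Z^+)-2\theta\mathbf 1_H .$$
These two fillings of $B$ differ in $h$ entries. By group privacy, the probability of selecting $B$ with the filling $Y(x,Z^+)$ is at most $e^{\varepsilon h}$ times that with $Y(x-d,Z^-)$, plus $he^{\varepsilon h}\delta$.

Finally, $\varepsilon h$ is bounded and $h\delta=d\delta/\varepsilon_c\to0$. Replacing $Z^\pm$ by Gaussian vectors therefore costs $o(1)$. □

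Fix $d_0>0$ and take $h=\lceil d_0/\varepsilon_c\rceil$. Along a subsequence, $p$ converges and $h\varepsilon_c$ converges to a point of $[d_0,d_0+\varepsilon_\infty]$. Write $d=h\varepsilon_c$.

Let $M_B$ be the largest score of a block that shares no entry with $B$. It is a function of $G_{-B}$. For fixed $K$ and $j\ge0$, define
$$P_j=\sum_B\Pr\big[\mathcal A(G)=B,\ |M_B|\le K,\ -jd\le x_B-M_B<-(j-1)d\big].$$
These are probabilities of disjoint events, and the mechanism fails on those with $j\ge1$.

By Lemma 2.1, whp $M_{B^*}$ is the second-largest score, and $x^*-M_{B^*}$ converges to a standard exponential variable. Hence
$$P_0\ge p-e^{-d}-o_K(1)-o(1), \tag{7}$$
where $o_K(1)$ tends to zero as $K\to\infty$.

Now apply Lemma C.1 with $jh$ in place of $h$. Integrate against $f(x)\,dx$ over $[M_B,M_B+d)$ on the event $|M_B|\le K$, and sum over $B$. By (3), the total mass of these integrals is $O(1)$, and $f(x)=(1+o(1))e^{-jd}f(x-jd)$ on their range. Thus, for each fixed $j$,
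$$P_j\ge e^{-(\lambda-1)jd}P_0-o(1). \tag{8}$$

Suppose $\lambda\le1$. Then (8) and $\sum_jP_j\le1$ force $P_0\to0$. By (7), $\lim p\le e^{-d_0}$. Since $d_0$ is arbitrary, $p\to0$.

Suppose $\lambda>1$. Sum (8) over $1\le j\le J$, and let first $n$ and then $J$ and $K$ tend to infinity. The limits of $p$ and $d$ satisfy
$$1-p\ge\frac{p-e^{-d}}{e^{(\lambda-1)d}-1},\qquad\text{that is,}\qquad p\le1-(1-e^{-d})e^{-(\lambda-1)d}.$$
Taking $d_0=\log\frac\lambda{\lambda-1}$ and using $d_0\le d\le d_0+\varepsilon_\infty$ gives part (b).

### C.2 A one-record bound

This subsection covers both privacy models. A *record* of a block is one of its entries or one of its rows, according to the model. The *value* of an entry is the entry itself. The value of a row is its sum within the block, divided by $\sqrt k$. In a fixed block the values are independent standard Gaussians.

**Lemma C.2.** *For Borel sets $U,F\subset\mathbb R$ with $\gamma(F)>0$, every mechanism that is $(\varepsilon,\delta)$-private in the given model satisfies*
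$$p\le\delta+\Pr[B^*\text{ has no value in }U\text{, or has a value in }F]+e^\varepsilon\,\frac{\gamma(U)}{\gamma(F)}.$$

*Proof.* Let $q_B(G)$ be the probability of output $B$ on input $G$. For a record $i$ of $B$, let $E_{B,i}$ be the event that $B=B^*$, no value of $B$ is in $F$, and $i$ is the first record with value in $U$. These events are disjoint.

Form $G'$ by redrawing record $i$ from its Gaussian law, conditioned on its value being in $F$. Then $q_B(G)\le e^\varepsilon q_B(G')+\delta$. Since $G'$ is independent of the original record,
$$\mathbb E[q_B(G')\mathbf 1_{E_{B,i}}]\le\frac{\gamma(U)}{\gamma(F)}\Pr[\mathcal A(G)=B,\ i\text{ is the only record of }B\text{ with value in }F].$$
The events on the right are also disjoint. Sum over $B$ and $i$. □

Let $\tau=\eta$ for entries and $\tau=\eta\sqrt k$ for rows. A block has at most $m\le e^{\theta^2}$ records. A union bound and Lemma 2.1 show that
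$$\text{whp every value of }B^*\text{ lies in }[\tau-2\theta,\ \tau+2\theta]. \tag{9}$$
If $\tau/\theta\to\infty$, take $U=[\tau-2\theta,\infty)$ and $F=(-\infty,0]$. Lemma C.2 gives
$$p\le\delta+o(1)+2e^{\varepsilon-(1-o(1))\tau^2/2}. \tag{10}$$

### C.3 Diverging critical budget

It remains to prove part (a) when $\varepsilon_c\to\infty$. If $\eta/\theta\to\infty$, then $\varepsilon_c\sim\eta^2/2$ and (10) suffices.

Suppose instead that $\eta=O(\theta)$. Then $\varepsilon_c\asymp\eta\theta$, so $\eta\ge1/\theta$. These two bounds on $\eta$, together with (2), give $k=L^{1+o(1)}$. Define $z$ by $m\bar\Phi(z)=1$, so that $z\sim\theta$.

The maximum and the negative minimum of $m$ independent standard Gaussians are both $z+O_P(1/z)$. Centering moves them by $O_P(1/k)$. Put
$$\Lambda=\sqrt{\varepsilon_c},\qquad u=z-\Lambda/z,\qquad v=z+\Lambda/z,$$
and note that $\Lambda\to\infty$ and $\Lambda/z=o(\eta)$. By Lemma 2.1, whp $B^*$ has an entry in $U=[\eta+u,\infty)$ and none in $F=(-\infty,\eta-v]$.

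If $\eta\le v$, then $\varepsilon_c\sim2\eta\theta$. For $t\ge s$ we have $\bar\Phi(t)/\bar\Phi(s)\le e^{-(t^2-s^2)/2}$, so
$$\frac{\gamma(U)}{\gamma(F)}=\frac{\bar\Phi(\eta+u)}{\bar\Phi(v-\eta)}\le e^{-2\eta z+2\Lambda}=e^{-(1-o(1))\varepsilon_c}.$$

If $\eta>v$, then $\gamma(F)\ge1/2$. Since $\varepsilon_c\le(\eta+\theta)^2/2$,
$$\frac{\gamma(U)}{\gamma(F)}\le2e^{-(\eta+u)^2/2}\le e^{-(1-o(1))\varepsilon_c}.$$

In both cases Lemma C.2 gives $p\to0$ when $\lambda<1$. □

## D PROOF OF THEOREM 4.3

Here $\eta\to0$ and $b/\theta=\varepsilon/\varepsilon_c$. Put $R=a^2\phi(b)/b^3$. Since $\limsup b/\theta<1$, equation (2) shows that $R$ is at least a fixed positive power of $a$. In particular $R\gg\log a$. The relative loss of a block $B$ is $(x^*-x_B)/(a^2+x^*)$, with $x^*=O_P(1)$.

### D.1 Every mechanism loses at least $cR$ in score

*The law of the selected entries.* List the entries of each block in a fixed order. The entries of the output block have density
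$$\ell(y)=\sum_B\Pr[\mathcal A(G)=B\mid G_B=y]\le N$$
with respect to $\gamma^m$. By privacy, changing one coordinate of $y$ changes $\ell$ by a factor of at most $e^\varepsilon$. This property survives integrating out coordinates. Hence $\ell(y)=\prod_ip_i(y_i\mid y_{<i})$, where each conditional density with respect to $\gamma$ satisfies $\sup p_i\le e^\varepsilon\inf p_i$ as a function of $y_i$.

*One coordinate.* Let $p$ be any such density. Since $g(\eta+b)/g(\eta-b)=e^\varepsilon$, either $\sup p\le g(\eta+b)$ or $\inf p\ge g(\eta-b)$. In the first case $p/g\le e^{-\eta/b}$ above $\eta+b+1/b$. In the second, $p/g\ge e^{\eta/b}$ below $\eta-b-1/b$. Either way,
$$1-\int\sqrt{pg}\,d\gamma=\frac12\int\big(\sqrt{p/g}-1\big)^2g\,d\gamma\ \ge\ \frac{\eta^2}{32b^2}\,\bar\Phi(b+1/b)\ \ge\ c\,\frac{\eta^2\phi(b)}{b^3}.$$

*Combining.* Use (4) and $\ell\le N$, and integrate the coordinates from last to first:
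$$\mathbb Ee^{x_{\mathcal A(G)}/2}\le\sqrt N\,e^{-a^2/4}\int\Big(\ell(y)\prod_ig(y_i)\Big)^{1/2}d\gamma^m\le\sqrt{3a}\,e^{-cR}.$$
By Markov's inequality, $x_{\mathcal A(G)}\le-cR$ whp. This gives the lower bound on the loss.

### D.2 A mechanism that loses at most $Cb^2R$

Put $b'=b-1/b$ and $\mu=b/b'\ge1+b^{-2}$. Run Algorithm 1 with the clipping interval $[\eta-b',\eta+b']$. Since $2\eta b'\mu=\varepsilon$, it is $\varepsilon$-DP.

Let $D_B=x_B-\tilde x_B$. By (2), (4) and Lemma A.1, for $|s|\le2$,
$$\mathbb E\sum_Be^{x_B+sD_B}=Ne^{-a^2/2}\big(\mathbb Ee^{s\eta\xi_{b'}(Z)}\big)^m\le3a\,e^{CR}.$$
So for some absolute constant $C_1$, whp the sums for $s=1,-1,-2$ are all at most $e^{C_1R}$. We use them in turn.

- The sum for $s=1$ gives $\tilde x_{B^*}\ge2x^*-C_1R$, which is at least $-2C_1R$ whp.
- A block $B$ is selected with probability at most $e^{-\mu(\tilde x_{B^*}-\tilde x_B)}$. By the sum for $s=-1$, the blocks with $\tilde x_B\le\tilde x_{B^*}-t$ are selected with total probability at most $e^{-(\mu-1)t+3C_1R}$. This tends to zero for $t=4C_1b^2R$.
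- The sum for $s=-2$ gives $x_B\ge2\tilde x_B-C_1R$ for every block.

Together these give $x_{\mathcal A(G)}\ge-Cb^2R$ whp, which is the upper bound on the loss. The last claim of the theorem follows from $b^2/2=\varepsilon^2/(8\eta^2)$ and (2). □

## E PROOF OF THEOREM 5.1

For rows, $\tau^2/2=\eta^2k/2\sim2L$ and $\theta=o(\tau)$. The impossibility statement is therefore (10).

*The mechanism.* Put $\Gamma=e^{\tau^2/2+2\tau\theta}$, and let $w(t)$ be $e^{\tau t-\tau^2/2}$ clipped to $[1/k,\Gamma]$.

1. Mark each row of $G$ as ignored, independently with probability $q=1/(kL)$.
2. Give each block the product over its rows of the following factors: $1/k$ for an ignored row, and $w(t)$ for any other row, where $t$ is its value in the block.
3. Multiply the weight of $B^*$ by $a^3$.
4. Sample a block with probability proportional to its weight.

*Privacy.* Fix a row $i$ and the marks of all other rows. Let $\nu$ be the output law when row $i$ is ignored and step 3 is skipped. It does not depend on the contents of row $i$.

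Restoring row $i$ multiplies each weight by a factor in $[1,k\Gamma]$. Step 3 changes each probability by a factor of at most $a^3$. Since row $i$ is ignored with probability $q$, the output law $\nu_G$ satisfies
$$q\,a^{-3}\,\nu(B)\le\nu_G(B)\le a^3k\Gamma\,\nu(B)\qquad\text{for all }B.$$
The mechanism is therefore row-DP with parameter
$$\log(a^6k\Gamma/q)=\tau^2/2+2\tau\theta+O(\theta^2)=(2+o(1))L.$$

*Utility.* We have $\int w\,d\gamma\le1+1/k$, and ignoring a row cannot increase a weight. So the total weight before step 3 has expectation at most $eN$, and is at most $aN$ whp.

Whp no row of $B^*$ is ignored, and by (9) none of its factors is clipped from above. Its final weight is then at least
$$a^3e^{x^*+a^2/2}\ge a^2Ne^{x^*}/3,$$
by (2). Since $x^*=O_P(1)$ and $a\to\infty$, the mechanism selects $B^*$ whp. □
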